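# Nonconvergence to unstable configurations in infinite systems of urns and stochastic approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation sits at each site of $\mathbf Z^k$, of a regular tree, or of any finitely generated residually finite group. The interaction is smooth, bounded, of finite range and translation invariant in law. The steps are of order $n^{-\gamma}$ with $0<\gamma\le1$, and the noise is bounded, nondegenerate and conditionally independent from site to site. A finite system cannot converge to a linearly unstable point. An infinite one can, but only very slowly. Suppose that the linearization at the limit is self-adjoint, or is a nonrandom normal operator. We prove that the limit is not linearly unstable if the mean square error at a site is $o(1/\log n)$. For each $\gamma\in(1/2,1]$ we construct urns on $\mathbf Z$, in an i.i.d. environment, which converge almost surely to an unstable configuration with error $O(\log\log n/\log n)$. For gradient systems with $\gamma<1$, no rate is needed. The positive results follow from an escape estimate for finite systems whose constants do not depend on the dimension.

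## 1. Introduction.

Put an urn, or any stochastic approximation, at each site $i$ of a graph, and let it interact with nearby sites according to

$$v_{n+1}(i)=v_n(i)+a_n\big(F(v_n)(i)+\xi_n(i)\big).\tag{1}$$

Here $a_n$ is a step size of order $n^{-\gamma}$, and $\xi_n$ has mean zero given the past. When there are finitely many sites, Pemantle (1990) proved that a linearly unstable zero of $F$ has probability 0 of being the limit. His theorem is what turns a list of equilibria into a prediction. This paper asks what becomes of it when there are infinitely many sites.

The finite proof does not carry over. Convergence now means convergence at each site, and at any given time some sites may be far from their limits. So the process need never enter a neighborhood on which $F$ is close to its linearization. The linearization typically has continuous spectrum, with no gap from which to build a stable manifold. The noise of the whole system has infinite norm.

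In fact the conclusion itself can fail. Theorem 3 gives urns on $\mathbf Z$ that converge almost surely to a linearly unstable constant configuration, although the same urns on any finite cycle almost surely do not. Under a normality hypothesis on the linearization, what decides the matter is the speed of convergence. Theorem 1 excludes unstable limits as soon as the mean square error at a site is $o(1/\log n)$, and the error in Theorem 3 exceeds $1/\log n$ by at most a factor of order $\log\log n$. The sufficient rate is the same for every $\gamma$ and every group, including nonamenable ones. Theorem 2 shows that gradient systems with $\gamma<1$ need no rate at all.

REMARK. Here is a heuristic reason for the rate. On the time scale of the flow $v'=F(v)$, noise needs time of order $\log n$ to grow to unit size. To hold the system at an unstable configuration, something must cancel a fixed amount of information per site per unit time. A site that is far from its limit can act as a feedback controller, but it can handle only about $\log n$ digits per unit time, since further digits are below the noise. So a fraction of about $1/\log n$ of the sites must misbehave.

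The results leave three things open: the factor $\log\log n$, linearizations other than those of Theorem 1, and gradient systems with $\gamma=1$ that converge more slowly than Theorem 1 requires.

Section 2 states the theorems and relates them to earlier work. The estimate for finite systems is proved in Section 3 (geometry) and Section 4 (probability). Section 5 passes to infinite systems, and Section 6 gives the counterexample.

## 2. Statement of the theorems and motivating examples.

Let $G$ be a finitely generated residually finite group with identity $\iota$, and let $\Lambda\subset G$ be finite. Examples are $\mathbf Z^k$ and the free products of groups of order two, whose Cayley graphs are regular trees. Let $\omega(i)$, $i\in G$, be i.i.d. random variables, called the *environment*; they may be constant. For a configuration $x:G\to\mathbf R^r$, write $x[i]=(\omega(ib),x(ib))_{b\in\Lambda}$ for what is seen from $i$.

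The process (1) starts with $v_1(i)$ equal to a fixed function of $\omega(i)$, and

$$F(x)(i)=\Phi(x[i]),\qquad \xi_n(i)=\Psi(v_n[i],U_n(i)).$$

The $U_n(i)$ are i.i.d. and independent of the environment. We assume that for some $L\ge1$ and $\gamma\in(0,1]$:

(i) the steps are nonrandom and $L^{-1}n^{-\gamma}\le a_n\le Ln^{-\gamma}$;

(ii) $\Phi$ and its first derivatives in the variables $x(ib)$ are bounded by $L$, and these derivatives are $L$-Lipschitz in those variables;

(iii) for each value of its first argument, $\Psi$ has mean zero and covariance matrix at least $L^{-1}I$;

(iv) $|\Psi|\le L$.

The derivative $T(x)$ of $F$ at $x$ is a bounded operator on $\ell^2(G;\mathbf C^r)$. Call $x$ *linearly unstable* if the spectrum of $T(x)$ contains a point with positive real part. By translation invariance, if $v_n(\iota)$ converges in probability then so does each $v_n(i)$. The limiting configuration is then denoted $v_\infty$.

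**THEOREM 1.** *Assume* (i)–(iv), *and suppose that*

$$\mathbf E|v_n(\iota)-v_\infty(\iota)|^2=o(1/\log n).\tag{2}$$

*Suppose also that $T(v_\infty)$ is almost surely self-adjoint, or that it is almost surely equal to a nonrandom normal operator. Then $\mathbf P(v_\infty\text{ is linearly unstable})=0$.*

Call the system a *gradient system* if $F$ is minus the gradient of a formal sum $\sum_j\varphi(x[j])$, where $\varphi\ge0$ and $\mathbf E\varphi(v_1[\iota])<\infty$. Then every $T(x)$ is self-adjoint. For a random bounded self-adjoint operator $S$, let $\nu_S$ be its mean spectral measure at $\iota$. That is, $\nu_S(A)$ is the expected average of the $r$ diagonal entries of $1_A(S)$ at that site.

**THEOREM 2.** *For a gradient system satisfying* (i)–(iv) *with $\gamma<1$, and every $\lambda>0$,*

$$\sum_{k\le n}a_k\,\nu_{T(v_k)}((\lambda,\infty))=o\Big(\sum_{k\le n}a_k\Big).$$

*In particular, if $v_n(\iota)$ converges in probability, at whatever rate, then $\mathbf P(v_\infty\text{ is linearly unstable})=0$.*

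**THEOREM 3.** *For each $\gamma\in(1/2,1]$ there is a system on $\mathbf Z$ satisfying* (i)–(iv), *with two urns per site and an i.i.d. environment, and there is a nonrandom constant configuration $p$, with the following properties. The operator $T(p)$ is nonrandom and normal, $p$ is linearly unstable, $v_n(i)\to p(i)$ almost surely for every $i$, and*

$$\mathbf E|v_n(0)-p(0)|^2=O(\log\log n/\log n).$$

Theorems 1 and 2 come from a statement about finite systems. It needs no symmetry of the graph, and the law of the noise may depend on the whole past.

Let the coordinates of $\mathbf R^d$ carry a reflexive symmetric relation $\sim$, each index being related to at most $L$ indices. Let $v_k\in\mathbf R^d$ obey (1) and be adapted to a filtration $(\mathscr F_k)$. Assume (i) and the following:

(a) $|F_i|\le L$, and the entries $T_{ij}=\partial_jF_i$ are bounded by $L$ and vanish unless $i\sim j$;

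(b) $|T_{ij}(x)-T_{ij}(y)|\le L\max_{l\sim i}|x_l-y_l|$;

(c) $|\xi_k|\le L\sqrt d$, $\mathbf E(\xi_k|\mathscr F_k)=0$, and for all $u\in\mathbf R^d$,

$$\mathbf E((u\cdot\xi_k)^2|\mathscr F_k)\ge|u|^2/L,\qquad \mathbf E(e^{u\cdot\xi_k}|\mathscr F_k)\le e^{L|u|^2}.$$

Given $n$, put $t_n=0$ and $t_{k+1}=t_k+a_k$, and let $v(t)=v_k$ for $t_k\le t<t_{k+1}$. Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**THEOREM 4.** *Assume* (i) *and* (a)–(c), *and let $\delta,\lambda>0$. There are positive constants $C_0,\varepsilon,n_0$, depending only on $L,\gamma,\delta,\lambda$, for which the following holds. Let $n\ge n_0$ and $\tau=\lceil C_0\log n\rceil$. Let $N$ be an $\mathscr F_n$-measurable real normal matrix whose entries are bounded by $L$ and vanish unless $i\sim j$. On the event that $N$ has at least $\delta d$ eigenvalues with real part at least $\lambda$, the conditional probability given $\mathscr F_n$ that*

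$$\sum_{l=0}^{\tau-1}\sum_{i=1}^d\ \sup_{l\le t<l+1}|v_i(t)-v_i(0)|^2+\tau\|T(v_n)-N\|_{\rm HS}^2\le\varepsilon d\tag{3}$$

*is at most $1/2$.*

*Examples.* The first example is a lattice version of the urn of Hill, Lane and Sudderth (1980). Let $v_n(i)$ be the fraction of red balls in urn $i$. Add one ball to each urn at each step, red with probability $f(v_n[i])$, where $f$ is smooth and bounded away from 0 and 1. This is (1) with $\gamma=1$ and $F(x)(i)=f(x[i])-x(i)$. The process stays in $[0,1]^G$, so $\Phi$ and $\Psi$ may be modified outside that set to meet (ii)–(iv).

On $\mathbf Z^k$ with no environment, the linearization at a constant equilibrium $p$ is a convolution, hence normal. It is unstable when $\sum_b\partial_bf(p)\cos(b\cdot u)>1$ for some $u\in\mathbf R^k$. Theorem 1 then rules out convergence to $p$ at the rate (2), and in particular at any polynomial rate. If instead the urns interact linearly through symmetric couplings, possibly random, then $T$ is self-adjoint everywhere and Theorem 1 applies to every limit reached at the rate (2).

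The second example is noisy gradient descent for the spin glass energy $-\sum J_{ij}\cos(x(i)-x(j))$, with bounded i.i.d. couplings on the edges of $\mathbf Z^k$. For $\gamma<1$, Theorem 2 says that the density of Hessian eigenvalues below $-\lambda$ tends to 0 on time average. Nothing about the equilibria needs to be known.

The earlier nonconvergence theorems concern a fixed dimension. The basic one reads as follows in our notation.

**THEOREM** [Pemantle (1990)]. *Let $F$ be a $C^2$ field on $\mathbf R^d$ with a linearly unstable zero $p$, and let $1/2<\gamma\le1$. If the noise is bounded and $\mathbf E((u\cdot\xi_n)^+|\mathscr F_n)\ge c>0$ for all unit vectors $u$, then $\mathbf P(v_n\to p)=0$.*

Brandière and Duflo (1996) and Raimond and Tarrès (2023) weaken the hypotheses. Benaïm (1999, 2016) and Mertikopoulos, Hallak, Kavis and Cevher (2020) treat certain unstable sets. Couzinié and Hirsch (2021) prove convergence theorems for a related family of urns on infinite graphs.

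Two results in high dimension are closer to Theorem 4. Jin, Netrapalli, Ge, Kakade and Jordan (2021) bound the time that perturbed gradient descent needs to leave a saddle by a power of $\log d$. Sellke (2023) shows that Langevin dynamics on a sphere, at a fixed low temperature, reaches the energy of approximate local optima in a time independent of $d$. He assumes that the third derivative of the energy has norm $O(d^{-1/2})$, whereas for lattice energies it is of order 1. Both papers concern gradient fields. Theorem 4 allows nongradient fields, strong local nonlinearities and adapted noise that tends to zero with the steps.

## 3. Proof of Theorem 4: Geometric part.

There is no stable manifold to work with, so we compare the paths satisfying (3) with one another. They will be sorted into relatively few classes. Two paths in the same class are so nearly governed by the linearization that they cannot differ much in their noise along unstable directions. Section 4 shows that this makes each class very unlikely.

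Several ideas are borrowed. Comparing two runs near a saddle is the method of Jin et al. (2021). Controlling a trajectory through finitely many linear functionals goes back to Foias and Prodi (1967). Proposition 2 is an estimate of the type of Cwikel (1977), proved by the frequency splitting of Rumin (2011) and Frank (2014).

Condition on $\mathscr F_n$, so that $N$ and $p=v_n$ are nonrandom. The letters $C,c$ denote positive constants depending only on $L,\gamma,\delta,\lambda$. Take $C_0=2+4(L+3)/\lambda$. Let $\theta\in(0,1/2)$ be a constant to be chosen in Section 4, and set

$$\varepsilon=\theta^6,\qquad \eta=\theta\tau^{-1/2},\qquad \eta_0=\theta^2\tau^{-1/2}.$$

Take $n$ so large that $\eta_0\ge1/\tau$ and $a_k\le1$ for all $k\ge n$.

Write $a(t)=a_k$ and $\xi(t)=\xi_k$ for $t_k\le t<t_{k+1}$. Since $t_l-t_k\ge L^{-1}\log(l/k)$, assumption (i) gives

$$ce^{-L(t-s)}a(s)\le a(t)\le Ca(s)\qquad(s\le t).\tag{4}$$

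A *path* is a sequence $(\xi_k:t_k<\tau)$ with $|\xi_k|\le L\sqrt d$, together with the resulting function $v(t)$. Call it *trapped* if (3) holds. For each path define

$$X(t)=p+\int_0^t(F(v)+\xi),\qquad z(t)=\int_0^te^{-L(t-s)}\xi(s)\,ds,\qquad y=X-z.$$

Thus $X$ is the linear interpolation of the process, and $y$ is a smoothed version of it. With $\Gamma(x)=F(x)-Nx$,

$$y'=Ny+\Gamma(v)+N(v-y)+Lz.\tag{5}$$

The bounds on $F$ and $\xi$ give

$$|v-X|\le Ca(t)\sqrt d,\qquad |X-p|+|y-p|\le C(1+t)\sqrt d.\tag{6}$$

The first step is to record where and when the nonlinearity is large. For a trapped path and an integer $0\le l<\tau$, put

$$\rho_{i,l}=\max_{j\sim i}\ \sup_{l\le t<l+1}|v_j(t)-p_j|+\max_j|T_{ij}(p)-N_{ij}|.$$

For $l\le t<l+1$, let $m_i(t)$ be the least number of the form $2^k\eta_0$, with $k\ge0$ an integer, which is at least $\min\{1,\max_{j\sim i}\rho_{j,l}\}$. Call $m$ the *envelope* of the path, and regard $m(t)$ as a diagonal matrix. Its entries lie in $[\eta_0,2]$. A tilde will mark the quantities belonging to a second path.

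**PROPOSITION 1.** *There are at most $e^{C\theta\tau d}$ envelopes. Each satisfies*

$$\int_0^\tau\sum_im_i^2\le C\theta^4d,\qquad \int_0^\tau\sum_im_i\le C\eta_0\tau d.\tag{7}$$

*If two trapped paths have the same envelope $m$, then at all times*

$$|m^{-1/2}(\Gamma(v)-\Gamma(\tilde v))|\le2L^2|m^{1/2}(v-\tilde v)|.\tag{8}$$

PROOF. By (3) and the bound on degrees, $\sum_{i,l}\max_{j\sim i}\rho_{j,l}^2\le C\theta^6d$. Adding $\eta_0^2\tau d=\theta^4d$ gives the first bound in (7), and Cauchy–Schwarz gives the second.

Write $m_i(l)=2^{k_{il}}\eta_0$. If $k_{il}\ge1$, then $k_{il}\le4^{k_{il}-1}\le\eta_0^{-2}\max_{j\sim i}\rho_{j,l}^2$. So $\sum k_{il}\le S$, where $S=C\theta^2\tau d$. The number of such arrays is at most

$$\sum_{(k_{il})}\theta^{\sum k_{il}-S}=\theta^{-S}(1-\theta)^{-\tau d}\le e^{C\theta\tau d}.$$

Finally, $\Gamma(v)-\Gamma(\tilde v)=E(v-\tilde v)$, where $E$ is the average of $T-N$ over the segment from $\tilde v$ to $v$. By (a) and (b),

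$$|E_{ij}|\le2L\min\{1,\max(\rho_{i,l},\tilde\rho_{i,l})\}\le2L\min\{m_i,m_j\}\qquad(i\sim j),$$

and the other entries vanish. Hence $m^{-1/2}Em^{-1/2}$ has norm at most $2L^2$, which is (8). □

If the linear equation had a spectral gap larger than $m$, inequality (8) would give a contraction. The next proposition recovers the contraction after a few linear functionals have been set aside.

Let $\mathscr H=L^2([0,\tau];\mathbf C^d)$, with norm $\|\cdot\|$. Let $\mathscr D_\mu=d/dt-N+\mu$, with periodic boundary conditions.

**PROPOSITION 2.** *For each envelope $m$ there are $\mu\in[\lambda/4,\lambda/2]$ and orthogonal projections $\Pi,Q$ on $\mathscr H$, of rank at most $C\theta^2d$, with the following property. If $w$ is periodic and Lipschitz, and $\mathscr D_\mu w=m^{1/2}h+f$, then*

$$\|m^{1/2}w\|\le\frac{\|h\|}{4L^2}+C\eta^{-1/2}\big(\|f\|+\|\Pi w\|+\|Qm^{1/2}w\|+\|Qh\|\big).\tag{9}$$

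PROOF. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $N$, with eigenvalues $\zeta_q$. Then $\mathscr D_\mu$ is normal. Its orthonormal eigenfunctions are $\tau^{-1/2}e^{2\pi\mathrm ikt/\tau}u_q$, $k\in\mathbf Z$, with eigenvalues $z_{kq}=2\pi\mathrm ik/\tau+\mu-\zeta_q$. For each $q$ and each $s\ge1/\tau$,

$$\int_{\mathbf R}\#\{k:|z_{kq}|\le s\}\,d\mu\le2s(1+s\tau/\pi)\le3s^2\tau.\tag{10}$$

Let $\Pi$ project onto the eigenfunctions with $|z_{kq}|\le\eta$. By (10), the integral of its rank over $\mu$ is at most $3\theta^2d$.

Put $R=|\mathscr D_\mu|^{-1/2}(1-\Pi)$ and $\mathscr K=m^{1/2}R$. The operator $\mathscr K$ is compact. Let $\kappa$ be the number of its singular values exceeding $1/(2L)$, and let $\psi_1,\dots,\psi_\kappa$ be corresponding orthonormal right singular vectors.

For $s>0$, split $R=R_{\le s}+R_{>s}$ according to whether $|z_{kq}|\le s$. Bessel's inequality gives, at each time $t$,

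$$\sum_{j\le\kappa}|(R_{\le s}\psi_j)_i(t)|^2\le\sigma_i(s):=\frac1\tau\sum_{\eta<|z_{kq}|\le s}\frac{|u_q(i)|^2}{|z_{kq}|}.$$

Summing (10) over dyadic shells shows that $\int\sigma_i(s)\,d\mu\le Cs$.

At the point $(t,i)$ make the split at $s=Am_i(t)$, where $A=32L^2$. The values $b$ taken by $m$ belong to a geometric progression of ratio 2, so those below $|z|/A$ sum to at most $2|z|/A$. Thus for any unit vector $\psi$,

$$\sum_i\int m_i(t)\,|(R_{>Am_i(t)}\psi)_i(t)|^2dt\le\sum_bb\,\|R_{>Ab}\psi\|^2\le2/A.$$

The two bounds together give

$$\frac{\kappa}{4L^2}\le\sum_{j\le\kappa}\|\mathscr K\psi_j\|^2\le2\sum_i\int m_i\,\sigma_i(Am_i)\,dt+\frac{4\kappa}A.$$

The last term is half of the left side, so $\kappa\le16L^2\sum_i\int m_i\sigma_i(Am_i)\,dt$. By (7), the integral of this bound over $\mu$ is at most $C\theta^4d$. We can therefore choose $\mu\in[\lambda/4,\lambda/2]$ with $\kappa+\operatorname{rank}\Pi\le C\theta^2d$.

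Let $Q$ project onto the span of the $\mathscr K\psi_j$. Then $\|(1-Q)\mathscr K\|\le1/(2L)$, while $\|R\|\le\eta^{-1/2}$ and $\|\mathscr K\|\le2\eta^{-1/2}$. Put $g=|\mathscr D_\mu|^{1/2}(1-\Pi)w$. By normality,

$$\|g\|=\|R\mathscr D_\mu w\|\le\|\mathscr K^*h\|+\|Rf\|\le\frac{\|h\|}{2L}+2\eta^{-1/2}(\|Qh\|+\|f\|).$$

Also $m^{1/2}w=\mathscr Kg+m^{1/2}\Pi w$. Applying $1-Q$ to this identity yields

$$\|m^{1/2}w\|\le\|Qm^{1/2}w\|+\frac{\|g\|}{2L}+2\|\Pi w\|.$$

The last two displays give (9). □

The next proposition contains what Section 4 needs, apart from (7). Let $\chi(t)=\min\{1,\tau-t\}$.

**PROPOSITION 3.** *The trapped paths can be divided into at most $e^{C\theta\tau d}$ Borel classes, each with a single envelope, so that the following holds. Let $s=t_k<\tau$. If two paths in one class have the same noise before time $s$, then*

$$\int_s^\tau\chi^2e^{-\lambda(t-s)}\big|m^{-1/2}(\Gamma(v)-\Gamma(\tilde v))\big|^2dt\le\frac C\eta\left[\int_s^\tau e^{-\lambda(t-s)/2}\big(|z|^2+|\tilde z|^2+a(t)^2d\big)dt+\tau^2e^{-\lambda(\tau-s)/2}d\right].\tag{11}$$

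PROOF. Fix an envelope, and take $\mu,\Pi,Q$ from Proposition 2. To a path with this envelope attach the functions

$$W=\chi e^{-\mu t}(y-p),\qquad H=\chi e^{-\mu t}m^{-1/2}(\Gamma(v)-\Gamma(p)).$$

By (6) and $m\ge1/\tau$, the triple $(\Pi W,Qm^{1/2}W,QH)$ lies in a ball of radius $C\tau\sqrt d$, in a space of real dimension at most $C\theta^2d$. Divide that ball into at most

$$(C\tau e^{\mu\tau})^{C\theta^2d}\le e^{C\theta^2\tau d}$$

Borel cells of diameter at most $e^{-\mu\tau}\sqrt d$. A class consists of the paths with a given envelope and a given cell. Proposition 1 gives the count.

For two paths as in the statement, put $w=W-\tilde W$ and $h=H-\tilde H$. Both vanish before time $s$, and $w(0)=w(\tau)=0$. By (5), $\mathscr D_\mu w=m^{1/2}h+f$, where

$$f=\chi e^{-\mu t}\big(N(v-y-\tilde v+\tilde y)+L(z-\tilde z)\big)+\chi'e^{-\mu t}(y-\tilde y).$$

Define

$$\mathscr N^2=\int_s^\tau e^{-2\mu t}\big(|z|^2+|\tilde z|^2+a(t)^2d\big)dt+\tau^2e^{-2\mu\tau}d.$$

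Since $v-y=z+(v-X)$, the bounds (6) give $\|f\|\le C\mathscr N$. With (8), they also give

$$\|h\|\le2L^2\|m^{1/2}w\|+C\mathscr N.$$

The three projected terms in (9) are each at most $\mathscr N$, because the paths share a cell. So (9) implies $\|h\|\le\frac12\|h\|+C\eta^{-1/2}\mathscr N$. Hence $\|h\|^2\le C\mathscr N^2/\eta$. Multiply by $e^{2\mu s}$ and use $\lambda/2\le2\mu\le\lambda$ to get (11). □

## 4. Proof of Theorem 4: Probabilistic part.

Time is now cut into blocks of bounded length. The first lemma says that the noise in a block is unlikely to produce any prescribed displacement in the unstable directions. The second says that a path can stay in its class only by producing one of a few prescribed displacements.

Having conditioned on $\mathscr F_n$, we may assume that the filtration is generated by the noise. Choose regular conditional laws that satisfy (c) for all $u$ at once.

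Let $K\ge1$ be a constant to be chosen. Put $s_0=0$, and let $s_{j+1}$ be the first of the times $t_k$ that is at least $s_j+K$. Block $j$ is $[s_j,s_{j+1})$, for $0\le j<J$, where $J=\lfloor\log n/(K+1)\rfloor$. All blocks lie in $[0,\log n]$. For large $n$ we have $\tau\le CKJ$, and (4) and the choice of $C_0$ give

$$\tau^2e^{-\lambda(\tau-s_j)/2}\le a(s_j)^2.\tag{12}$$

The constants $C$ and $c$ do not depend on $K$.

Let $P$ be the orthogonal projection onto the eigenspaces of $N$ whose eigenvalues have real part at least $\lambda$. It is real, commutes with $N$ and has rank at least $\delta d$. For a fixed block $j$, write $s=s_j$ and $\alpha=a(s_j)$, and define

$$B(t)=Pe^{-(t-s)N},\qquad B_k=\int_{t_k}^{t_{k+1}}B(t)\,dt,\qquad Z=\sum B_k\xi_k,\qquad Y=\int_{s_{j+1}}^\tau\chi B\xi\,dt.$$

Sums over $k$ run over the block. Since $N$ is normal, $\|B(t)\|\le e^{-\lambda(t-s)}$.

**LEMMA 1.** *There are $c_1,c_2>0$, independent of $K$, such that for large $n$ the inequality*

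$$\sum|B_k\xi_k|^2\ge c_1\alpha d\tag{13}$$

*fails with probability at most $C\alpha$. Moreover, given the noise before time $s$, and for every $x\in\mathbf R^d$, the conditional probability that* (13) *holds and $|Z-x|^2\le c_1\alpha d/4$ is at most $e^{-2c_2d}$.*

PROOF. Consider the steps with $s\le t_k<s+1$. For these, $c\alpha\le a_k\le C\alpha$ by (4). The eigenvalues of $B_k$ on the range of $P$ have modulus at least $ca_k$, so (c) gives $\mathbf E(|B_k\xi_k|^2|\mathscr F_k)\ge ca_k^2d$. These conditional means sum to at least $2c_1\alpha d$, for a suitable $c_1$. Each $|B_k\xi_k|^2$ is at most $Ca_k^2d$, so the sum of the centered terms has variance at most $C\alpha^3d^2$. Chebyshev's inequality proves the first claim.

For the second, note that $\sum\|B_k\|^2\le C_1\alpha$ with $C_1$ independent of $K$. Put

$$b=\frac1{8LC_1\alpha},\qquad b_k=b-4Lb^2\sum_{l\ge k}\|B_l\|^2,\qquad S_k=\sum_{l<k}B_l\xi_l-x,$$

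with the sums again restricted to the block. Then $b/2\le b_k\le b$. Consider

$$\mathscr M_k=\exp\Big(-b_k|S_k|^2+\sum_{l<k}b_{l+1}|B_l\xi_l|^2\Big).$$

Its successive ratios are

$$\mathscr M_{k+1}/\mathscr M_k=\exp\big(-4Lb^2\|B_k\|^2|S_k|^2-2b_{k+1}S_k\cdot B_k\xi_k\big).$$

By (c), each has conditional mean at most 1. So $\mathscr M$ is a supermartingale, and it starts at a value at most 1. On the event in question, its final value is at least $\exp(b\,c_1\alpha d/4)$. Markov's inequality gives the claim with $c_2=c_1/(64LC_1)$. □

Put $\rho=\sqrt{c_1}/8$, and let $M\ge1$ be another constant to be chosen. Call block $j$ *quiet* for a trapped path if (13) holds and also

$$|Y|\le\rho\sqrt{\alpha d},\tag{14}$$

$$\int_s^\tau e^{-\lambda(t-s)/2}|z|^2dt\le M\alpha d,\tag{15}$$

$$\int_s^\tau e^{-\lambda(t-s)}\sum_im_i\,dt\le M\eta_0d.\tag{16}$$

**LEMMA 2.** *Let $\theta$ be small enough, given $M$, and let $n$ be large. Fix a class, a block $j$ and the noise before time $s_j$. As the path ranges over the members of the class with this initial noise for which block $j$ is quiet, the values of $Z$ lie in a union of at most $e^{c_2d}$ balls of radius $4\rho\sqrt{\alpha d}$.*

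PROOF. Fix one such path, marked by a tilde, and compare any other with it. The difference $D=X-\tilde X$ vanishes at time $s$. By (4) and (6),

$$D'=ND+(\xi-\tilde\xi)+\Gamma(v)-\Gamma(\tilde v)+O(\alpha\sqrt d).$$

Integrate $(\chi BD)'$ over $[s,\tau]$. The boundary terms vanish, and the term containing $\chi'$ is $O(\alpha\sqrt d)$ by (6) and (12). The result is

$$Z-\tilde Z=-\mathscr Lg-(Y-\tilde Y)+O(\alpha\sqrt d),\tag{17}$$

where

$$g=\chi e^{-\lambda(t-s)/2}m^{-1/2}(\Gamma(v)-\Gamma(\tilde v)),\qquad \mathscr Lg=\int_s^\tau e^{\lambda(t-s)/2}B(t)m(t)^{1/2}g(t)\,dt.$$

The operator $\mathscr L:L^2([s,\tau];\mathbf R^d)\to\mathbf R^d$ depends only on the class and the block. By (16), $\|\mathscr L\|_{\rm HS}^2\le M\eta_0d$. By (11), (12) and (15), $\|g\|^2\le CM\alpha d/\eta$.

We use a standard covering bound: the image of the unit ball under $\mathscr L$ can be covered by $\exp(12\|\mathscr L\|_{\rm HS}^2/x^2)$ balls of radius $x$. Indeed, the singular values at most $x/2$ contribute at most $x/2$ to any image vector. The others, $s_i$, are the semiaxes of an ellipsoid. By comparison of volumes, that ellipsoid is covered by $\prod(6s_i/x)\le\prod\exp(12s_i^2/x^2)$ balls of radius $x/2$.

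The possible values of $\mathscr Lg$ are therefore covered by balls of radius $\rho\sqrt{\alpha d}$, in number at most

$$\exp\big(CM^2(\eta_0/\eta)d\big)=\exp(CM^2\theta d).$$

This is at most $e^{c_2d}$ for small $\theta$. By (14), the remaining terms in (17) have total length at most $3\rho\sqrt{\alpha d}$ when $n$ is large. □

Now a union bound finishes the proof of Theorem 4. Fix a class and a set $\mathscr J$ of blocks. Let $\Omega$ be a compact set of paths in the class for which all blocks in $\mathscr J$ are quiet, and let $\Omega_j$ be its projection onto the noise before time $s_j$. Since $(4\rho)^2=c_1/4$, Lemmas 1 and 2 give

$$\mathbf P(\Omega_{j+1})\le e^{c_2d}e^{-2c_2d}\,\mathbf P(\Omega_j)\qquad(j\in\mathscr J).$$

For the other $j$ we have $\mathbf P(\Omega_{j+1})\le\mathbf P(\Omega_j)$. By inner regularity,

$$\mathbf P(\text{the path is in the class and all blocks in }\mathscr J\text{ are quiet})\le e^{-c_2d|\mathscr J|}.\tag{18}$$

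It remains to choose the constants. First choose $\beta\le1/4$ so small that, for all $J$, at most $e^{c_2J/4}$ sets of blocks have $(1-\beta)J$ or more members.

Orthogonality of martingale increments and (4) give

$$\mathbf E|Y|^2\le Ce^{-2\lambda K}\alpha d,\qquad \mathbf E|z(t)|^2\le Cd\int_0^ta(t')e^{-2L(t-t')}dt'\le Ca(t)d.$$

Choose $K$, and then $M$, so large that (14) and (15) each fail with probability at most $\beta/24$. The same is true of (13) for large $n$. By Markov's inequality, with probability at least $3/4$ there are at most $\beta J/2$ blocks in which one of (13)–(15) fails.

For a trapped path, (7) shows that the left sides of (16) sum over $j$ to at most $C\eta_0\tau d$. So (16) fails in at most $CKJ/M$ blocks. Enlarge $M$ to make this at most $\beta J/2$.

Finally choose $\theta$ small enough for Lemma 2, and so small that the number of classes, which is at most $e^{C\theta KJd}$, is at most $e^{c_2Jd/4}$. Summing (18) over classes and over sets $\mathscr J$ gives

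$$\mathbf P(\text{trapped})\le\tfrac14+e^{c_2Jd/4}\,e^{c_2J/4}\,e^{-3c_2Jd/4}\le\tfrac14+e^{-c_2J/4}.$$

This is at most $1/2$ for large $n$. None of the choices depended on $d$. □

## 5. Proofs of Theorems 1 and 2.

In this section constants may also depend on $r$, $\Lambda$ and the system. Define an operator $N_n$ as follows. In the second case of Theorem 1, it is the nonrandom operator $T(v_\infty)$, which by translation invariance is a convolution of finite range. In all other cases it is the self-adjoint part of $T(v_n)$. Let $\nu_n$ be the mean spectral measure of the self-adjoint part of $N_n$.

Fix $\delta,\lambda>0$. With time measured from step $n$ and $\tau$ as in Theorem 4, put

$$\beta_n=\sum_{l<\tau}\mathbf E\sup_{l\le t<l+1}|v(t)(\iota)-v_n(\iota)|^2+\tau\,\mathbf E\sum_{j\in G}\|(T(v_n)-N_n)_{\iota j}\|_{\rm HS}^2.$$

We claim that for all large $n$,

$$\nu_n((\lambda,\infty))\le\delta+C\beta_n.\tag{19}$$

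The proof is by approximation with finite quotients, as in Lück (1994). Run the same system on $G/H$, where $H$ is a normal subgroup of finite index that meets a large ball only in $\iota$. Given the environment, this system satisfies (a)–(c) with $d=r|G/H|$ and a constant $L$ independent of $H$. The exponential bound in (c) is Hoeffding's lemma.

The analogue of $N_n$ on the quotient is normal. In the convolution case this is because $NN^*=N^*N$ is an identity among the coefficients, which passes to quotients.

The quantity $\beta_n$ depends on finitely many of the variables $\omega(i)$ and $U_k(i)$. So once the ball is large enough, the left side of (3) has mean at most $C\beta_nd$. By Theorem 4 and Markov's inequality, the probability that $N_n$ has $\delta d$ or more eigenvalues with real part at least $\lambda$ is at most $2C\beta_n/\varepsilon$. The real parts of the eigenvalues of a normal matrix are the eigenvalues of its self-adjoint part. Hence (19) holds on the quotient.

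Each moment of the mean spectral measure also depends on finitely many variables. These measures have uniformly bounded support, so they converge weakly to $\nu_n$ as the ball grows. As $(\lambda,\infty)$ is open, (19) follows on $G$.

We also need the following observation. Suppose $v_n(\iota)$ converges in probability, and let $S$ be the self-adjoint part of $T(v_\infty)$. Then $\nu_n\to\nu_S$ weakly, again by moments. If $\nu_S((0,\infty))=0$, then by translation invariance every diagonal entry of the projection $1_{(0,\infty)}(S)$ vanishes almost surely. Thus $S\le0$, and $v_\infty$ is not linearly unstable.

PROOF OF THEOREM 1. Put $\epsilon_n=\sup_{k\ge n}\mathbf E|v_k(\iota)-v_\infty(\iota)|^2$, so that $\epsilon_n=o(1/\log n)$. Over a unit of time after step $n$, the increment of $v(\iota)$ is the integral of $F(v)(\iota)$ plus a term of mean square $O(a_n)$. Letting $n\to\infty$ shows that $F(v_\infty)=0$ almost surely. By (ii),

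$$\mathbf E|F(v_k)(\iota)|^2\le C\epsilon_n\qquad(k\ge n).$$

Bound $|v(t)(\iota)-v_n(\iota)|$ on $[l,l+1)$ by its value at time $l$, plus the accumulated drift, plus the maximum of the accumulated noise. Doob's inequality then shows that each term of the first sum in $\beta_n$ is at most $C(\epsilon_n+a_n)$.

In both cases of the theorem, the entries of $T(v_n)-N_n$ are bounded by a constant times the largest value of $|v_n-v_\infty|$ at nearby sites. Therefore $\beta_n\le C\tau(\epsilon_n+a_n)\to0$. By (19), $\nu_S((\lambda,\infty))\le\delta$. Since $\delta$ and $\lambda$ are arbitrary, the theorem follows. □

PROOF OF THEOREM 2. On a finite quotient the total energy is nonnegative and has a Hessian of bounded norm. Taylor's formula shows that its mean per site changes at step $k$ by at most $-a_k\mathbf E|F(v_k)(\iota)|^2+Ca_k^2$. Summing, and letting the quotient approach $G$, gives

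$$\sum_{k\le n}a_k\mathbf E|F(v_k)(\iota)|^2\le C\Big(1+\sum_{k\le n}a_k^2\Big).\tag{20}$$

Here $N_k=T(v_k)$. Let $I_k$ be the set of steps taken within time $\tau_k=\lceil C_0\log k\rceil$ of step $k$. By Cauchy–Schwarz and Doob's inequality,

$$\beta_k\le C\tau_k^2\Big(\sum_{l\in I_k}a_l\mathbf E|F(v_l)(\iota)|^2+a_k\Big).$$

Because $\gamma<1$, we have $I_k\subset[k,2k]$ for large $k$. For each $l$, the sum of $a_k$ over those $k\le n$ with $l\in I_k$ is at most $C\log n$. So (20) gives

$$\sum_{k\le n}a_k\beta_k\le C(\log n)^3\Big(1+\sum_{k\le2n}a_k^2\Big)=o(n^{1-\gamma}).$$

The sum $\sum_{k\le n}a_k$ is of order $n^{1-\gamma}$. Averaging (19) and letting $\delta\to0$ proves the first assertion.

If $v_n(\iota)$ converges in probability, then $\nu_S((\lambda,\infty))\le\liminf\nu_n((\lambda,\infty))=0$ for every $\lambda>0$. This proves the second. □

## 6. Proof of Theorem 3.

The instability in the example is convective, in the sense used in fluid mechanics: a disturbance grows only while it travels [see Deissler (1985)]. Sparse closed gates absorb the disturbances before they grow large. Every gate opens eventually, so no trace of the gates is left in the limit.

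The notation of this section is independent of Sections 3–5. Let $a_n=(n+n_1)^{-\gamma}$, with $n_1$ so large that $\sum a_n^2\le1/256$, and let $t_n=\sum_{k<n}a_k$. Site $i$ has a signal urn $x_n(i)$, started at $1/2$, and a gate urn $y_n(i)$, started at $1/4$. At step $n$ each urn moves a fraction $a_n$ of the way toward 1 if its draw is red, and toward 0 otherwise. Draws are conditionally independent. For $\gamma=1$ this is the usual addition of one ball.

Choose smooth functions as follows:

- $\sigma$ takes values in $[0,1]$, is 0 on $[1/8,1/2]$, and is 1 outside $[1/16,5/8]$;
- $g$ takes values in $[0,1]$, is 0 on $[0,1/2]$, and is 1 on $[5/8,1]$;
- $\psi(u)=2u$ near 0, and $|\psi(u)|\le\min\{2|u|,1/4\}$.

The environment $\omega(i)$ lies in $(0,1]$. Writing $y=y(i)$ and $\omega=\omega(i)$, the probabilities of red for the signal and the gate are

$$\tfrac12+g(y)\,\psi\big(x(i-1)-\tfrac12\big)\qquad\text{and}\qquad y+\big(\omega+(1-\omega)\sigma(y)\big)\big(\tfrac34-y\big).$$

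Both lie in $[1/16,3/4]$, so (i)–(iv) hold.

Let $p$ be the configuration with $x\equiv1/2$ and $y\equiv3/4$. Then $T(p)=(2\Sigma-I)\oplus(-I)$, where $\Sigma$ is the shift. This operator is nonrandom and normal, and 1 is in its spectrum. On a finite cycle 1 is an eigenvalue, so there Pemantle's theorem shows that convergence to $p$ has probability 0.

Let $\ell(t)=t$ if $\gamma=1$, and $\ell(t)=\log t$ if $\gamma<1$. In either case $\ell(t_n)$ is of order $\log n$. For a constant $M$ to be chosen, give $\omega$ a law on $(0,1]$ with

$$\mathbf P(\omega\le1/t)=q(t):=M\,\frac{\log\ell(t)}{\ell(t)}\qquad\text{for all large }t.$$

Since $tq(t)$ is eventually increasing, $\mathbf P(\omega\le u/t)\le C(1+u)q(t)$ for large $t$ and all $u>0$. Hence $\mathbf Ee^{-\omega t}\le Cq(t)$.

*The gates converge.* Put $e_k=(y_k(0)-3/4)^2$. Then

$$\mathbf E(e_{k+1}|\mathscr F_k)\le(1-\omega(0)a_k)e_k+a_k^2.$$

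So $e_k+\sum_{l\ge k}a_l^2$ is a nonnegative supermartingale, and $e_k$ converges almost surely. Iterate the inequality from step $l=\lfloor\sqrt n\rfloor$, noting that $t_n-t_l\ge t_n/3$ for large $n$. This gives

$$\mathbf Ee_n\le\mathbf Ee^{-\omega t_n/3}+\sum_{k\ge l}a_k^2=O(\log\log n/\log n).\tag{21}$$

In particular the almost sure limit of $e_k$ is 0.

*Enough gates are closed.* Say that site $i$ is *closed through* $n$ if $y_k(i)\le1/2$ for all $k\le n$. Given the environment, Doob's inequality shows that the martingale part of $y(i)$ stays within $1/16$ of 0 forever with probability at least $1/2$. If this happens and $\omega(i)\le1/(16t_n)$, then by induction $y_k(i)\in[3/16,3/8]$ for $k\le n$.

Each site is therefore closed through $n$ with probability at least $cM\log\log n/\log n$ for large $n$, where $c$ does not depend on $M$. The gates evolve independently of one another. Put $J=\lfloor(\log n)/20\rfloor$. For $M$ large enough and all large $n$,

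$$\mathbf P(\text{none of the sites }-J,\dots,0\text{ is closed through }n)\le(\log n)^{-2}.\tag{22}$$

*The signals converge.* Put $u_k(i)=x_k(i)-1/2$ and $b_k=(k+n_1)^{-1/5}$. Let $\xi_k(i)$ now denote the noise of the signal urn, and define

$$z_1(i)=0,\qquad z_{k+1}(i)=(1-a_k)z_k(i)+a_k\xi_k(i).$$

Since $a_{k+1}\ge a_k-a_k^2$, induction shows that the squares of the weights of the noise terms in $z_k(i)$ sum to at most $2a_k$. Also $b_k^2/a_k\ge k^{1/10}$. By Azuma's inequality, the variables $Z(i)=\sup_k|z_k(i)|/b_k$ have a common finite second moment.

The remainder $r_k=u_k-z_k$ starts at 0 and satisfies

$$|r_{k+1}(i)|\le(1-a_k)|r_k(i)|+2a_k\,g(y_k(i))\,|u_k(i-1)|.$$

Let $A(i)=\max_{k\le n}|u_k(i)|/b_k$. Since $b_{k+1}\ge(1-a_k/3)b_k$, induction gives $|r_k(i)|\le3A(i-1)b_k$ for $k\le n$. Thus

$$A(i)\le Z(i)+3A(i-1),$$

and $A(i)\le Z(i)$ if $i$ is closed through $n$.

Outside the event in (22), it follows that $A(0)\le\sum_{j\le J}3^jZ(-j)$. The right side has mean square at most $C9^J\le Cn^{0.11}$. Since $|u_k|\le1$,

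$$\mathbf E\max_{n/2\le k\le n}u_k(0)^2\le Cn^{0.11-0.4}+(\log n)^{-2}.$$

These bounds are summable along the powers of 2, so $u_n(0)\to0$ almost surely. Together with (21), they give the stated rate. By translation invariance, the convergence holds at every site. □
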